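# Description of two-module integer single node flow polyhedra with installed capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a complete linear description, in the original variables, of the convex hull of a single node flow set with arbitrary installed capacities. Some of the arcs, all in the same direction, can be expanded by any integer number of modules of two given sizes. The number of arcs is arbitrary and no divisibility is assumed. The 2-integer continuous knapsack polyhedron of Agra and Constantino is a special case. So are its two later extensions, to many arcs and to many bounded continuous variables. With $n\ge1$ expandable arcs, $m$ other arcs and module sizes of total bit length $\varphi$, the largest possible number of facets is $\varphi^n\min\{n,\varphi\}^m$, up to a factor $2^{O(n+m)}$.

*Keywords:* Mixed integer programming; Convex hull; Continuous knapsack set; Single node flow set

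## 1. Introduction

Many cutting planes for lot-sizing and network design come from small mixed integer sets whose convex hull is known. When capacity is bought in modules of one size, such descriptions were found by Magnanti, Mirchandani and Vachani [10] for a single arc and by Atamtürk [4] for a cut. Two sizes that do not divide each other bring in the Euclidean algorithm. Agra and Constantino [1, Theorem 10] described the convex hull of
$$Y=\{(y_1,y_2,s)\in\mathbb N_0^2\times\mathbb R_+ : a_1y_1+a_2y_2\le D+s\}$$
by lifting the edges of two integer polygons. They treated the flow set with two arcs in the same way [1, Theorem 22].

Here we consider the set $X$ of points $(x,y,v,s)$ with $y$ integer and
$$\sum_{i\in N}x_i+v=D+s,\tag{1}$$
$$0\le x_i\le u_i+\sum_{k\in K_i}a_ky_{ik},\qquad i\in N,\tag{2}$$
$$v,s\ge0,\qquad y_{ik}\ge0,\quad i\in N,\ k\in K_i.\tag{3}$$
The module sizes $a_1,a_2$ are positive integers, and $D$ and the installed capacities $u_i\ge0$ are rational. The set $K_i\subseteq\{1,2\}$ lists the module types available on arc $i$.

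An arc is *expandable* if $K_i\ne\emptyset$. Otherwise we assume $u_i>0$, and $x_i$ is simply a bounded continuous variable. We also assume that both types occur, since a missing type can be added and fixed at zero. Let $P=\operatorname{conv}(X)$. The versions of (1) with $\le$, $=$ or $\ge$ correspond to faces of $P$, and so does the requirement that an arc be saturated.

The results of [1] have been extended in two separate directions.

* Dash, Günlük and Wolsey [6] allowed any number of bounded continuous variables and obtained the convex hull when there are two integer variables. In our notation there is one expandable arc, and it is saturated.
* Agra and Constantino [3] obtained the convex hull for any number of arcs with two possible upper bounds. In our notation $u_i=0$ and $|K_i|=1$ for all $i$. See [2] for constant lower and upper bounds.

Our main result, Theorem 5, describes $P$ for all $N$, $u_i$ and $K_i$, and so covers both cases.

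There are two reasons to study this set. First, (2) is the usual constraint of capacity expansion models [5], and [1] mentions it as a motivation. Second, the general case has a structure that the known cases do not show. In [6], and in the divisible case of Wolsey and Yaman [13], the bounded continuous variables have at most two different coefficients in a facet, so they can be aggregated. This fails for $P$. Suppose there are $n$ expandable arcs and $m$ others, and let $\varphi=\log_2(2a_1a_2)$. Then a facet can have $\Omega(\min\{n,m,\varphi\})$ different coefficients on those variables.

We keep from [1] the plan of computing all coefficients from integer polygons. The idea of limiting the number of distinct coefficients by counting tight lattice points is taken from [6]. We do not treat expandable arcs in opposite directions, upper bounds on $y$, or more than two module sizes.

In Section 2 we construct a finite family of valid inequalities. In Section 3 we prove that it describes $P$. In Section 4 we give matching upper and lower bounds on the number of facets.

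## 2. Valid inequalities from 2-integer sets

In a point of $X$, the flow $x_i$ can be split into an amount $w_i\in[0,u_i]$ and loads on the individual modules of arc $i$. A module is *partial* if it is neither empty nor full. A point with such a splitting is *simple* if either all modules are full, or one module is partial, the others are full and $v=s=0$.

**Lemma 1.** *Every point of $P$ is a convex combination of simple points plus a non-negative combination of the following directions:* (a) *add an empty module;* (b) *add a full module of type $k$ and raise $s$ by $a_k$;* (c) *raise $v$ and $s$ by one.*

**Proof.** $X$ is a linear image of the set $X'$ in which $x_i$ is replaced by variables $w_i\in[0,u_i]$ and $x_{ik}\in[0,a_ky_{ik}]$. By Meyer's theorem [11], $\operatorname{conv}(X')$ is a polyhedron with the same characteristic cone as its linear relaxation. This cone is pointed and is generated by (a)–(c). At an extreme point, at most one continuous variable is strictly between its bounds. Also $y_{ik}=\lceil x_{ik}/a_k\rceil$, since otherwise $y_{ik}$ could be changed by $\pm1$. □

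We write inequalities as
$$\sum_{i\in N}\Big(c_ix_i+\sum_{k\in K_i}f_{ik}y_{ik}\Big)+c^+v-c^-s\ge\beta,\tag{4}$$
and call $c^+$, $c^-$ and the $c_i$ the *rates*. Suppose that
$$c^-\le c_i\le c^+,\qquad i\in N.\tag{5}$$
If the modules carry a total load $t$, their terms in (4) must add up to at least
$$g(t)=\max\Big\{\beta-\sum_i c_iw_i-c^+v+c^-s:\ t+\sum_iw_i+v=D+s,\ 0\le w\le u,\ v,s\ge0\Big\}.\tag{6}$$
The function $g$ is concave and piecewise linear, and $g(D)=\beta$. Write $u(T)=\sum_{i\in T}u_i$. The slope of $g$ is $c^+$ up to $D-u(N)$. The slopes $c_i$ follow in non-increasing order, on intervals of length $u_i$, and the slope is $c^-$ after $D$.

For $c\in[c^-,c^+]$, the supporting line of $g$ with slope $c$ is
$$L_c(t)=\beta+c(t-D)+\sum_iu_i\max\{0,c-c_i\}.$$
Let $I_c$ be the non-empty closed interval on which $L_c=g$. For $t\in I_c$, complementary slackness gives the following in every optimal solution of (6): $w_i=u_i$ if $c_i<c$, $w_i=0$ if $c_i>c$, $v=0$ if $c<c^+$, and $s=0$ if $c>c^-$.

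Given $\alpha\in\mathbb R^2$, put $t(z)=a_1z_1+a_2z_2$ and $h(z)=\alpha_1z_1+\alpha_2z_2$. We draw $z$ at the position $(t(z),h(z))$, and words such as "left" and "below" refer to this picture. Let $e_1,e_2$ be the unit vectors. We use the 2-integer sets
$$S_0(\tau)=\{z\in\mathbb N_0^2:t(z)<\tau\},\qquad R_0(\tau)=\{z\in\mathbb N_0^2:t(z)>\tau\},$$
$$S_k(\tau)=\{z\in\mathbb N_0^2:\tau-a_k<t(z)<\tau\},\qquad R_k(\tau)=S_k(\tau)+e_k\qquad(k=1,2).$$

Suppose also that
$$g(t(z))\le h(z),\qquad z\in\mathbb N_0^2.\tag{7}$$
Let $d_c(z)=L_c(t(z))-h(z)$, so that $d_c(z+e_k)=d_c(z)+ca_k-\alpha_k$. Choose $\tau\in I_c$ and define, with $\max\emptyset=-\infty$,
$$\psi_k(c)=\max\Big\{0,\ \alpha_k-ca_k,\ \max_{z\in S_k(\tau)}d_c(z)\Big\}.\tag{8}$$

**Lemma 2.** *Under (5) and (7), $\psi_k(c)$ is the least $f$ such that $f\ge0$, $f+ca_k\ge\alpha_k$ and*
$$h(z)+f+c\rho\ge g(t(z)+\rho),\qquad z\in\mathbb N_0^2,\ 0\le\rho\le a_k.\tag{9}$$
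*In particular, it does not depend on $\tau$. The function $\psi_k(c)+ca_k$ is continuous and non-decreasing, and*
$$d_c(z)\le\psi_k(c)\quad\text{whenever }[t(z),t(z)+a_k]\text{ meets }I_c.\tag{10}$$
*If $ca_k\ge\alpha_k$, then $d_c(z)\le\psi_k(c)$ for all $z\in\mathbb N_0^2$ with $t(z)\le\sup I_c$.*

**Proof.** The first two conditions on $f$, together with (7), give (9) for $\rho=0$ and $\rho=a_k$. The slack of (9) is convex in $\rho$. Its minimum over $\mathbb R$ is $f-d_c(z)$ and is attained at $\rho=\tau-t(z)$. If $z\notin S_k(\tau)$, the slack is therefore monotone on $[0,a_k]$ and (9) holds. If $z\in S_k(\tau)$, then (9) is equivalent to $f\ge d_c(z)$. This proves the first assertion, and (10) is a special case of (9).

Thus $\psi_k(c)+ca_k$ is the supremum of the non-decreasing functions $ca_k$, $\alpha_k$ and $g(t(z)+\rho)-h(z)+c(a_k-\rho)$. It is continuous because a single $\tau$ can be used in (8) on the closed interval between two consecutive rates. For the last assertion, add $e_k$ to $z$ until (10) applies. This does not decrease $d_c$. □

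**Proposition 3.** *Assume (5). If (7) holds and $f_{ik}\ge\psi_k(c_i)$ for all $i\in N$, $k\in K_i$, then (4) is valid for $X$. Conversely, a valid inequality (4) satisfies these conditions with*
$$\alpha_k=\min\{f_{ik}+c_ia_k: i\in N,\ k\in K_i\},\qquad k=1,2.\tag{11}$$

**Proof.** The left-hand side of (4) is non-negative on the directions of Lemma 1. Consider a simple point with $z_k$ full modules of type $k$ and total module load $t$. The slack of (4) is the sum of three non-negative quantities:

* the sum of $f_{ik}+c_ia_k-\alpha_k$ over the full modules;
* the slack of (7) at $z$ or, if a module of type $k$ on arc $i$ has partial load $\rho$, the slack of (9) with $(c,f)=(c_i,f_{ik})$;
* the amount by which $(w,v,s)$ falls short of the maximum in (6).

Conversely, direction (a) gives $f_{ik}\ge0$. Place $z_k$ full modules on an arc attaining (11), for $k=1,2$, and choose $(w,v,s)$ optimally. This gives (7). One more module with load $\rho$ on arc $i$ gives (9), and Lemma 2 applies. □

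We now select finitely many of these inequalities. An *edge line* of a set $S\subseteq\mathbb N_0^2$ is a line that passes through two points of $S$ with different values of $t$ and has no point of $S$ strictly below it.

**Procedure LIFT**

*Step 1.* Choose $\alpha\in\{(0,1),(1,0),(0,0)\}$, an index $j\in\{0,1,2\}$, and a partition of $N$ into possibly empty sets $N^+,N^0,N^*,N^-$. Put
$$\tau_3=D-u(N^-),\qquad\tau_2=\tau_3-u(N^*),\qquad\tau_1=\tau_2-u(N^0).$$
Let $\Gamma$ be the set of slopes of the edge lines of $S_1(\tau_1)$, $S_2(\tau_1)$, $S_1(\tau_2)$ and $S_2(\tau_2)$. Choose $c_i\in\Gamma$ for each $i\in N^0$. Joining segments of width $u_i$ and slope $c_i$, $i\in N^0$, in order of non-increasing slope gives a concave chain from $(\tau_1,\theta_1)$ to $(\tau_2,\theta_2)$. The chain may be a single point.

*Step 2.* Fix the height of the chain. If $\alpha=0$, take $\theta_1=1$. Otherwise use one of the following rules:

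* (A) $(\tau_1,\theta_1)$ lies on an edge line of $S_0(\tau_1)$;
* (B) $(\tau_2,\theta_2)$ lies on an edge line of $R_j(\tau_2)$;
* (C) the chain is as high as possible with no $z\in\mathbb N_0^2$, $\tau_1\le t(z)\le\tau_2$, strictly below it;
* (D) $\theta_1=(\tau_1-a_1\lfloor\tau_1/a_1\rfloor)/a_2$ if $\alpha=(0,1)$, and symmetrically if $\alpha=(1,0)$.

*Step 3.* Compute
$$c^+=\max_{z\in S_0(\tau_1)}\frac{\theta_1-h(z)}{\tau_1-t(z)},\qquad c^*=\min_{z\in R_j(\tau_2)}\frac{h(z)-\theta_2}{t(z)-\tau_2},\qquad\theta_3=\theta_2+c^*u(N^*),$$
$$c^-=\min_{z\in R_0(\tau_3)}\frac{h(z)-\theta_3}{t(z)-\tau_3},\qquad\beta=\theta_3+c^-u(N^-).$$
Give the rates $c^+,c^*,c^-$ to the arcs of $N^+,N^*,N^-$, respectively.

*Step 4.* Discard the run unless all these quantities exist, $c^-\le c^*\le c^+$, $c^*\le c_i\le c^+$ for $i\in N^0$, and (7) holds for $\tau_1\le t(z)\le\tau_3$. If the run is kept, output (4) with $f_{ik}=\psi_k(c_i)$.

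**Proposition 4.** *Every output of Procedure LIFT is valid for $X$. We have $|\Gamma|=O(\varphi)$, Step 2 offers $O(\varphi)$ choices, and each run takes polynomial time.*

**Proof.** In a run that is kept, $g(\tau_l)=\theta_l$ for $l=1,2,3$. The definitions of $c^+$ and $c^-$ give (7) outside $[\tau_1,\tau_3]$, so Proposition 3 applies.

Consider a plane polyhedron defined by a bounded number of inequalities, with integer left-hand coefficients of absolute value at most $A$. Its integer hull has $O(\log(1+A))$ vertices, whatever the right-hand sides [14, Theorem 3]. It can be computed in polynomial time [8] (see [9] for knapsack sets). This applies to all the sets $S_k(\tau)$ and $R_k(\tau)$. The extrema in Step 3 and in (8), when they exist, are attained at vertices. Rule (C) and the test in Step 4 need one such hull for each linear piece. □

## 3. Polyhedral description of the flow set

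A facet of $P$ is *trivial* if one of the inequalities (2), (3) is tight on all of it.

**Theorem 5.** *$P$ is the set of points satisfying (1)–(3) and the inequalities produced by Procedure LIFT. Moreover, every non-trivial facet comes from a run in which some expandable arc lies outside $N^0$ and every rate used in $N^0$ is the rate of an expandable arc of $N^0$.*

**Proof.** The affine hull of $P$ is given by (1). Let (4) define a non-trivial facet $\mathcal F$.

If $c_i>c^+$, moving flow from $x_i$ to $v$ shows that $x_i=0$ on $\mathcal F$. If $c_i<c^-$, raising $x_i$ and $s$ shows that arc $i$ is saturated on $\mathcal F$. Hence (5) holds.

Define $\alpha$ by (11). Adding a multiple of (1) shifts all rates and both ratios $\alpha_k/a_k$ by the same amount. After such a shift, a positive scaling and possibly an exchange of the two types, we have $\alpha=(0,1)$ or $\alpha=(0,0)$. By Proposition 3, (7) holds. Also $f_{ik}=\psi_k(c_i)$, since a larger value would force $y_{ik}=0$ on $\mathcal F$.

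Call $z\in\mathbb N_0^2$ a *contact point* if $g(t(z))=h(z)$.

**Claim 1.** *We have $c^+>0>c^-$ and $\alpha_k\le c^+a_k$. Let $\tau_1=\max I_{c^+}$. There are contact points $z^L$ and $z^R$ with $t(z^L)<\tau_1$ and $t(z^R)>\min I_{c^-}$. In particular, $g(\tau_1)>0$.*

*Proof of Claim 1.* Since $f_{ik}\ge0$ and $f_{ik}+c_ia_k\ge0$, we have $c_ix_{ik}+f_{ik}y_{ik}\ge0$ whenever $0\le x_{ik}\le a_ky_{ik}$. If $g\le0$ on $[0,\infty)$, then (4) is valid for the linear relaxation and $\mathcal F$ is trivial. So $g$ is positive somewhere on $[0,\infty)$. By (7), $g$ is non-positive at $0,a_1,2a_1,\dots$. Hence $c^+>0>c^-$.

It follows that (4) is not tight along directions (b) and (c). Thus $\mathcal F$ contains a simple point with $v>0$ and one with $s>0$. Neither has a partial module, and their numbers of full modules give $z^L$ and $z^R$.

Finally, let arc $i$ attain (11) and take a point of $\mathcal F\cap X$ with $y_{ik}\ge1$. Remove one of these modules and send its load to $v$. The left-hand side of (4) changes by at most $c^+a_k-\alpha_k$, so this number is non-negative. ∎

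If $\alpha=0$, we scale (4) so that $g(\tau_1)=1$.

For any $c\in[c^-,c^+]$, call the pair $(k,c)$ *free* if $\psi_k(c)=0$, *cheap* if $\psi_k(c)=\alpha_k-ca_k$, and *ordinary* if it is neither. A *base* of $(k,c)$ is a point $z$ with $d_c(z)=\psi_k(c)$ and $z\in S_k(\tau)$ for some $\tau\in I_c$. Every ordinary pair has a base. For a cheap pair, (9) becomes
$$h(z)-c\sigma\ge g(t(z)-\sigma),\qquad z\in\mathbb N_0^2,\ z_k\ge1,\ 0\le\sigma\le a_k.\tag{12}$$

**Claim 2.** (i) *$(k,c)$ is free if and only if $c=c^+$. The bases of $(k,c^+)$ are contact points left of $\tau_1$.*

(ii) *The values $c$ for which $(k,c)$ is cheap form an interval $[c^-,c_k^*]$. If $z$ is a base of $(k,c^-)$, then $z+e_k$ is a contact point and $t(z+e_k)\in I_{c^-}$.*

(iii) *If $c<c_k^*$, then $(k,c)$ has no base. If $c_k^*<c^+$, then $(k,c_k^*)$ has a base.*

*Proof of Claim 2.* (i) By (7), $d_{c^+}\le0$ left of $\tau_1$, with equality exactly at contact points. Together with Claim 1 this settles the case $c=c^+$. If $(k,c)$ is free, then $ca_k\ge\alpha_k$, and Lemma 2 gives $d_c(z^L)\le0$. This is false for $c<c^+$.

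(ii) Let $\tau\in I_{c^-}$ and $z\in S_k(\tau)$. Then $t(z+e_k)\in I_{c^-}$. So $d_{c^-}(z)\le\alpha_k-c^-a_k$, with equality exactly when $z+e_k$ is a contact point. Hence $(k,c^-)$ is cheap. The rest follows because $\psi_k(c)+ca_k$ is continuous and non-decreasing.

(iii) A base of a cheap pair $(k,c)$ gives equality in (12) for some $\sigma>0$. Then (12) fails for every larger $c$, so $c=c_k^*$. Now let $c_k^*<c^+$ and $\tau=\min I_{c_k^*}$. For $c$ slightly above $c_k^*$, the pair $(k,c)$ is ordinary and $\tau\in I_c$. Thus $\psi_k(c)$ is the maximum of $d_c$ over the finite set $S_k(\tau)$. Let $c$ decrease to $c_k^*$. ∎

Let $c^*=\max\{c_1^*,c_2^*\}=c_\kappa^*$, and let $\kappa'$ be the other type. Put $\tau_2=\min I_{c^*}$ if $c^*<c^+$, and $\tau_2=\tau_1$ otherwise. Put $\tau_3=\max I_{c^*}$ if $c^*>c^-$, and $\tau_3=\tau_2$ otherwise. Define $\Gamma$ from $\tau_1,\tau_2$ as in Step 1.

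**Claim 3.** *Let $c^*>c^-$. Then $c^*_{\kappa'}=c^-$. The point $z^R$ is the only contact point right of $\tau_3$. It is also the only contact point $z$ right of $\tau_2$ with $z_\kappa=0$.*

*Proof of Claim 3.* Right of $\tau_3$, the slopes of $g$ are less than $c^*$. By (12) with small $\sigma$, every contact point there has $z_\kappa=0$. As $z^R\ne0$, we get $z^R_{\kappa'}\ge1$, and (12) at $z^R$ gives $c^*_{\kappa'}\le c^-$.

Suppose that two contact points $z,z'$ satisfy $z_\kappa=z'_\kappa=0$ and $\tau_2<t(z)<t(z')$. If $\alpha_{\kappa'}=0$, then $g(\tau_1)>0=g(t(z))=g(t(z'))$, which contradicts concavity. If $\alpha_{\kappa'}=1$, then $\alpha_\kappa=0$, and $\psi_\kappa(c^*)\ge0$ gives $c^*\le0$. So $g$ is non-increasing right of $\tau_2$, although $h(z)<h(z')$. ∎

Call a rate $\gamma$ *pinned* if there are $i\in N$ and $k\in K_i$ such that $c_i=\gamma$, the pair $(k,\gamma)$ is ordinary, and it has two bases with different values of $t$.

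**Claim 4.** *A pinned rate $\gamma$ satisfies $c^*<\gamma<c^+$ and belongs to $\Gamma$.*

*Proof of Claim 4.* Write $d=d_\gamma$ and $f=\psi_k(\gamma)>0$. By Claim 2(i), $\gamma<c^+$.

Suppose $\gamma\le c^*$. Then $(\kappa,\gamma)$ is cheap and not free, so $k=\kappa'$. Let $z\in S_k(\tau)$, $\tau\in I_\gamma$, be a base of $(k,\gamma)$, and suppose $z_\kappa\ge1$. If $t(z)+a_k-a_\kappa\ge\tau$, then (10) applies to $z-e_\kappa$, yet $d(z-e_\kappa)=f+\psi_\kappa(\gamma)>f$. Otherwise $z+e_k-e_\kappa\in S_\kappa(\tau)$, yet
$$d(z+e_k-e_\kappa)=(f+\gamma a_k-\alpha_k)+\psi_\kappa(\gamma)>\psi_\kappa(\gamma).$$
So all bases are multiples of $e_k$. Take two of them, $z\in S_k(\tau)$ and $z'\in S_k(\tau')$, with $\tau,\tau'\in I_\gamma$ and $t(z)<t(z')$. Then $\tau<t(z)+a_k\le t(z')<\tau'$. Hence $t(z')\in I_\gamma$ and $d(z')\le0$, a contradiction.

Thus $c^*<\gamma<c^+$ and $I_\gamma=[b,b']\subseteq[\tau_1,\tau_2]$. The function $\Delta=L_\gamma-g$ is strictly decreasing up to $b$, zero on $[b,b']$, and strictly increasing afterwards. By (7), $d(z)\le\Delta(t(z))$ for all $z\in\mathbb N_0^2$.

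*Case 1: $\gamma a_k\ge\alpha_k$.* By Lemma 2, $d(z)\le f$ whenever $t(z)\le b'$. In particular $d\le f$ on $S_k(\tau_1)$, and $f\ge d(z^L)>\Delta(\tau_1)$. A base $z$ has $b-a_k<t(z)<b'$ and $\Delta(t(z))\ge f>\Delta(\tau_1)$. Hence $z\in S_k(\tau_1)$. The two bases therefore span an edge line of $S_k(\tau_1)$ with slope $\gamma$.

*Case 2: $\varepsilon:=\alpha_k-\gamma a_k>0$.* Let $c=c_k^*<\gamma$. By Claim 2(iii), $(k,c)$ has a base $\bar z\in S_k(\bar\tau)$ with $\bar\tau\in I_c$, so $\bar\tau\ge\tau_2$. The point $\bar z+e_k$ lies on $L_c$, right of $\bar\tau$. Therefore
$$d(\bar z)-\varepsilon=d(\bar z+e_k)>L_\gamma(\bar\tau)-L_c(\bar\tau)=\Delta(\bar\tau)\ge\Delta(\tau_2).$$
Since $t(\bar z)<\bar\tau$ and $\Delta(t(\bar z))>\Delta(\bar\tau)$, we have $t(\bar z)<b$. So (10) applies to $\bar z$, and $f-\varepsilon>\Delta(\tau_2)$.

A base $z$ of $(k,\gamma)$ has $t(z)<b'\le\tau_2$, $t(z)+a_k>b$, and $\Delta(t(z)+a_k)\ge f-\varepsilon>\Delta(\tau_2)$. Hence $z\in S_k(\tau_2)$. Now take any $z'\in S_k(\tau_2)$. If $t(z')\le b'$, then $d(z')\le f$ by (10). Otherwise $d(z')\le\Delta(\tau_2)<f$. So the two bases span an edge line of $S_k(\tau_2)$ with slope $\gamma$. ∎

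When $c^*<c^+$, let $g^*$ equal $g$ up to $\tau_2$ and $L_{c^*}$ afterwards. We then call the following points *anchors*:

* the contact points $z$ with $t(z)\le\sup I_{c^*}$;
* the points $z+e_\kappa$, where $z$ is a base of $(\kappa,c^*)$.

There are finitely many anchors, and they all lie on the graph of the concave function $g^*$. At least one is left of $\tau_1$, and at least one is right of $\tau_2$.

**Claim 5.** *Let $c^*<c^+$ and $\alpha\neq0$. If there are at least four anchors, then all of them, except possibly one, lie on a single linear piece of $g^*$.*

*Proof of Claim 5.* We first show that every integer point $z$ in the convex hull of the anchors lies on the graph of $g^*$. By concavity it is not above the graph. Suppose it is strictly below. Then (7) gives $c^*>c^-$ and $t(z)>\tau_3$. Anchors right of $\tau_3$ have a positive $\kappa$-th coordinate, so $z_\kappa\ge1$. All anchors are left of $\tau_3+a_\kappa$. So (12) applies with $\sigma=t(z)-\tau_3$ and gives $h(z)\ge g^*(t(z))$, a contradiction.

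We now use the classical device of completing a lattice parallelogram. As $\alpha=(0,1)$, distinct anchors have distinct values of $t$. From left to right, let $z^1,z^2$ be the first two anchors and $z^3,z^4$ the last two. Both $z^1$ and $z^4$ are on or below the line through $z^2$ and $z^3$.

Suppose that $z^1$ is no farther from this line than $z^4$. The parallel line through $z^1$ then meets the segment $[z^3,z^4]$ in a point $z'$. The integer point $z^1+z^3-z^2$ is in the relative interior of $[z^1,z']$, so it lies on the graph. A concave function that lies on or above a segment and touches it at an interior point coincides with it. Thus $g^*$ is affine on $[t(z^1),t(z^3)]$. In the other case, the same argument with $z^4+z^2-z^3$ shows that $g^*$ is affine on $[t(z^2),t(z^4)]$. ∎

Next we perturb the inequality. Let $\gamma_0>\dots>\gamma_q$ be the distinct values among $c^+,c^*,c^-$ and the $c_i$. For $p<q$, let $T_p=\max I_{\gamma_p}=\min I_{\gamma_{p+1}}$. Consider tuples of affine functions $(\lambda_0,\dots,\lambda_q)$ with $\lambda_p(T_p)=\lambda_{p+1}(T_p)$ for $p<q$. They form a vector space of dimension $q+2$. Impose the following linear conditions:

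* (P1) $\lambda_p$ is constant if $\gamma_p$ is pinned.
* (P2) $\lambda_p(t(z))=0$ for each contact point $z$ with $t(z)\in I_{\gamma_p}$.
* (P3) If $c^*=\gamma_p<c^+$, then $\lambda_p(t(z)+a_\kappa)=0$ for each base $z$ of $(\kappa,c^*)$. If $c^*=c^+$, then $\lambda_0\equiv0$.

**Claim 6.** *The solutions of* (P1)–(P3) *form a space of dimension $0$ if $\alpha\ne0$, and of dimension at most $1$ if $\alpha=0$.*

*Proof of Claim 6.* Take a solution, and let $\lambda_p'$ be the slope of $\lambda_p$. For $k\in K_i$ and $c_i=\gamma_p$, put
$$\hat f_{ik}=\begin{cases}0&\text{if }(k,\gamma_p)\text{ is free},\\-\lambda_p'a_k&\text{if }(k,\gamma_p)\text{ is cheap},\\\lambda_p(t(z))&\text{if }(k,\gamma_p)\text{ is ordinary and has base }z.\end{cases}$$
The third value does not depend on $z$, by (P1). A pair can be both free and cheap only if $c^*=c^+$, and then the first two values agree by (P3). By Claims 2 and 3 and conditions (P2) and (P3), the identity $\hat f_{ik}=\lambda_p(t(z))$ holds for every base $z$ in all three cases.

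Form an equation from (4) by replacing each rate $\gamma_p$ by $\lambda_p'$, each $f_{ik}$ by $\hat f_{ik}$, and $\beta$ by $\lambda_q(D)$. We check that it holds on $\mathcal F$.

The only tight directions in Lemma 1 add an empty module to a free pair, and there $\hat f_{ik}=0$. Consider a simple point of $\mathcal F$ with full modules $z$ and total module load $t$. The three quantities in the proof of Proposition 3 vanish. So the full modules belong to cheap pairs and contribute zero to the new equation. Also $(w,v,s)$ is optimal in (6). For any $p$ with $t\in I_{\gamma_p}$, complementary slackness and the continuity conditions give
$$\lambda_q(D)-\sum_i\lambda'_{p(i)}w_i-\lambda_0'v+\lambda_q's=\lambda_p(t),$$
where $c_i=\gamma_{p(i)}$. It remains to see that the modules contribute $\lambda_p(t)$.

If no module is partial, then $z$ is a contact point and $\lambda_p(t)=0$. Suppose a module of type $k$ on arc $i$ has partial load $\rho$. Then (9) is tight at an interior value of $\rho$, so $t\in I_{c_i}$ and $z$ is a base of $(k,c_i)$. The module contributes $\hat f_{ik}+\lambda'_{p(i)}\rho=\lambda_{p(i)}(t)$, as required.

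Since $\mathcal F$ is a facet, the new equation equals $\mu$ times (4) plus $\nu$ times (1), for some $\mu,\nu$. Evaluating its left-hand side on a full module of an arc attaining (11) gives $0=\mu\alpha_k+\nu a_k$ for $k=1,2$. Hence $\nu=0$, and also $\mu=0$ if $\alpha\ne0$.

Finally, the equation determines the tuple. Indeed, suppose all its coefficients vanish. Then every $\lambda_p$ vanishes, except possibly the one belonging to $c^*$ when $c^*$ is not a rate of (4). In that case $I_{c^*}=\{\tau_2\}$, and the remaining function vanishes both at $\tau_2$ and at an anchor right of $\tau_2$. ∎

We finish by counting the conditions.

*Case I: $c^*=c^+$.* The pair $(\kappa,c^+)$ is free and cheap. So $\alpha=(0,1)$, $\kappa=2$ and $c^+=1/a_2$. By Claim 4, no rate is pinned. By Claim 3, (P2) and (P3) reduce to $\lambda_0\equiv0$ and one condition at $z^R$. Claim 6 gives $q+2\le3$, so the only rates are $c^+$ and $c^-$.

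The line $L_{c^+}$ passes through $z^L$, hence also through $(z_1^L,0)$. Moreover $z_2^R=0$. So both zeros of $g$ are multiples of $a_1$, and by (7) they are consecutive multiples. Thus $g(\tau_1)$ is the value in rule (D). By (7) and the contact points $z^L,z^R$, the rates $c^+,c^-$ are those of Step 3. The procedure outputs (4) with $j=0$ and $N^0=N^*=\emptyset$.

*Case II: $c^*<c^+$.* Let $r$ of the values $\gamma_p$ lie strictly between $c^*$ and $c^+$, and let $r'$ lie below $c^*$. Then $q+2=r+r'+3$. By Claim 4, (P1) consists of at most $r$ conditions.

Glue the $\lambda_p$ into a function $\lambda^*$, in the same way as the lines $L_{\gamma_p}$ are glued into $g^*$. By Claim 3, (P2) and (P3) say that $\lambda^*$ vanishes at the anchors, with one further condition at $z^R$ if $r'\ge1$.

If $\alpha\ne0$, Claim 5 shows that the anchors impose at most three independent conditions. If $\alpha=0$, they impose at most two, because a concave function that is positive somewhere has at most two zeros. In both cases Claim 6 gives
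$$r+r'+3\le r+3+\min\{r',1\}.$$
So $r'\le1$ and all the estimates are tight. In particular, all $r$ intermediate rates are pinned, and if $\alpha\ne0$ there are at least three anchors.

Let $N^+$ and $N^-$ contain the arcs with rates $c^+$ and $c^-$. Let $N^0$ contain those with $c^*<c_i<c^+$, and let $N^*$ contain the rest, which have rate $c^*$. Then $\tau_1,\tau_2,\tau_3$ are as in Step 1, and the rates in $N^0$ lie in $\Gamma$ by Claim 4. Put $\theta_l=g(\tau_l)$. The formulas for $c^+$ and $c^-$ in Step 3 follow from (7) and the contact points $z^L,z^R$.

Take $j=0$ if $c^*=c^-$, and $j=\kappa$ otherwise. No point of $R_j(\tau_2)$ is strictly below $L_{c^*}$, by (7) or (12), respectively. We claim that every anchor $z$ right of $\tau_2$ belongs to $R_j(\tau_2)$. This is clear for $j=0$. For $j=\kappa$, Claim 3 gives $z_\kappa\ge1$. Then $d_{c^*}(z-e_\kappa)=\psi_\kappa(c^*)>0$, so $t(z-e_\kappa)\notin[\tau_2,\tau_3]$. Since $t(z-e_\kappa)<\tau_3$, we get $z-e_\kappa\in S_\kappa(\tau_2)$, as claimed. Such an anchor exists, so $c^*$ is also as in Step 3.

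It remains to check Step 2 for $\alpha\ne0$. Among three anchors, either two are left of $\tau_1$, or two are right of $\tau_2$, or one lies on the chain. These possibilities give rules (A), (B) and (C). So the procedure outputs (4).

For the last assertion of the theorem, note that a pinned rate is the rate of an expandable arc. An arc attaining (11) has rate at most $c^*$, so it is not in $N^0$. □

**Example 6.** We take $a_1=21$, $a_2=76$ and $D=1154$ from [1], and add a third arc with installed capacity:
$$x_1\le21y_{11},\qquad x_2\le76y_{22},\qquad x_3\le1+21y_{31}.$$
Choose $\alpha=(0,1)$, $j=2$, $N^-=\{1\}$, $N^*=\{2\}$ and $N^0=\{3\}$. Then $\tau_1=1153$ and $\tau_2=\tau_3=1154$.

The points $(51,1)$ and $(44,3)$ span an edge line of $S_1(\tau_1)$ with slope $c_3=2/5$. Rule (C) raises the chain until it meets $(26,8)$, so $\theta_2=8$ and $\theta_1=38/5$. Step 3 gives $c^+=23/5$, $c^*=-1$ and $c^-=-8$, attained at $(44,3)$, $(48,2)$ and $(55,0)$. The output is
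$$(168y_{11}-8x_1)+(77y_{22}-x_2)+\tfrac15(2x_3+21y_{31})+\tfrac{23}5v+8s\ge8.$$

## 4. The number of facets

For $n\ge1$, $m\ge0$ and $\varphi\ge1$, consider all instances with $n$ expandable arcs, $m$ other arcs and $\log_2(2a_1a_2)\le\varphi$. Let $H(n,m,\varphi)$ be the largest number of facets of $P$ among them.

**Theorem 7.** *There is an absolute constant $C$ such that*
$$C^{-(n+m)}\le\frac{H(n,m,\varphi)}{\varphi^n\min\{n,\varphi\}^m}\le C^{n+m}.$$
*Every facet has $O(\min\{n,\varphi\})$ distinct rates. Some of these instances have a facet with $\Omega(\min\{n,m,\varphi\})$ distinct rates on the non-expandable arcs.*

**Proof.** *Upper bounds.* There are $O(n+m)$ trivial facets. For the others, we count the runs allowed by Theorem 5, using Proposition 4. There are $9\cdot4^{n+m}$ choices of $\alpha$, $j$ and the partition. At most $n-1$ expandable arcs lie in $N^0$, and each has $O(\varphi)$ possible rates. Every other arc of $N^0$ repeats one of these rates, which leaves it $O(\min\{n,\varphi\})$ choices. Step 2 contributes a factor $O(\varphi)$. The number of distinct rates is at most $\min\{n-1,|\Gamma|\}+3$.

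*Lower bounds.* These are trivial for $\varphi<8$. Otherwise let $\ell=\lfloor\varphi/8\rfloor$ and $r=2\ell$. Following Rubin [12], we use the Fibonacci numbers $F_0=0,F_1=1,\dots$ to obtain a polygon with many edges. Put
$$a_1=F_{2r+1},\qquad a_2=F_{2r-1},\qquad B=a_1a_2+F_{2r},\qquad\alpha=(0,1).$$
Then $\log_2(2a_1a_2)\le\varphi$.

Define $\delta^0=e_1$, $\delta^1=e_2$ and $\delta^{j+1}=3\delta^j-\delta^{j-1}$. Consecutive vectors form a basis of $\mathbb Z^2$. For $0\le j\le r$ we have $t(\delta^j)=F_{2r+1-2j}$ and $h(\delta^j)=F_{2j}$. So the slopes $\gamma_j=h(\delta^j)/t(\delta^j)$ increase strictly from $\gamma_0=0$. The points $z^j=(a_2,0)+\delta^1+\dots+\delta^j$ lie in $\mathbb N_0^2$ and satisfy
$$t(z^j)=B-F_{2r-2j},\qquad h(z^j)=F_{2j+1}-1.$$

The line $E_j$ through $z^{j-1}$ and $z^j$ is an edge line of $\{z\in\mathbb N_0^2:t(z)\le B\}$. Indeed, an integer point strictly below it has the form
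$$z=z^{j-1}+\xi(\delta^{j-1}-\delta^j)+\eta\delta^j,\qquad\xi,\eta\in\mathbb Z,\ \xi\ge1.$$
If $\eta\ge1$, then $t(z)>B$. If $\eta\le0$, then $h(z)\le-1$.

Let arc 1 have $K_1=\{1,2\}$, and let arcs $2,\dots,n$ have $K_i=\{1\}$, all with $u_i=0$. Give each of the other $m$ arcs the capacity $1/(2m)$, and put $D=B+3/4$. Let $G$ be the face of $P$ on which arc 1 is saturated and $s=0$. Every facet of $G$ is the intersection of $G$ with a facet of $P$, so it suffices to count facets of $G$. If $n=1$, we also fix the non-expandable arcs at zero, which reduces that case to $m=0$.

Let $d=\min\{n-1,\ell\}$ and choose rates as follows.

* Take $c^+=\gamma_p$ with $\ell<p\le2\ell$.
* Take $c_2,\dots,c_n\in\{\gamma_1,\dots,\gamma_\ell\}$, with $c_2,\dots,c_{d+1}$ distinct.
* Give each non-expandable arc one of the rates $c_2,\dots,c_{d+1}$.

Choose $\beta$ so that $L_{c^+}=E_p$. Take $c_1=c^-$ so negative that $g<0$ on $[B+1,\infty)$. All breakpoints of $g$ lie in $(B,B+1)$, so (7) holds. With $f_{ik}=\psi_k(c_i)$, inequality (4) is therefore valid.

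By (8), $f_{1k}=\alpha_k-c^-a_k$, so on $G$ the terms of arc 1 reduce to $y_{12}$. Let $2\le i\le n$ and $c_i=\gamma_j$. The points $z^{j-1},z^j$ belong to $S_1(\tau)$ for every $\tau\in(B,B+1)$, and they maximize $d_{\gamma_j}$ there. This maximum is at least $d_{\gamma_j}(z^p)\ge0$, so it equals $f_{i1}$. Hence the following points of $G$ are tight.

1. Take $(y_{11},y_{12})\in\{z^{p-1},z^p\}$ and no other modules. Saturate the non-expandable arcs and put the remainder in $v$.
2. For $2\le i\le n$ with $c_i=\gamma_j$, take $(y_{11},y_{12})\in\{z^{j-1},z^j\}$ and $v=0$. Make a non-expandable arc saturated, arbitrary or empty according as its rate is below, equal to or above $\gamma_j$. Put the remainder in one module on arc $i$.

Eliminate $x_1$ and $s$, and consider an equation satisfied by all these points. Subtract multiples of (1) and (4) so that $y_{11}$ and $y_{12}$ have coefficient zero. The first family shows that $v$ has coefficient zero. The second shows the same for $x_2,\dots,x_n$, and then for the non-expandable arcs. The constant and the coefficients of the $y_{i1}$ then vanish as well. Since $g(0)<0$, (4) is not tight on all of $G$. So it defines a facet of $G$.

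The coefficients $(0,1)$ of $(y_{11},y_{12})$ fix the representation of this facet, so different choices give different facets. Their number is at least
$$\ell\cdot\frac{\ell!}{(\ell-d)!}\cdot\ell^{\,n-1-d}\cdot\max\{1,d\}^m\ \ge\ e^{-n}\ell^n\max\{1,d\}^m,$$
which gives the lower bound on $H$.

For $n\ge2$, the non-expandable arcs can receive $\min\{d,m\}$ distinct rates. Scaling and adding the equations of $G$ do not change this number, so a facet of $P$ has that many distinct rates on these arcs. For $n=1$ the last assertion is trivial. □

As a consequence, $P$ cannot in general be obtained from sets without installed capacities by the usual aggregation. In that method each bounded variable is absorbed either into $v$, as $x_i$, or into $s$, as $u_i-x_i$ (see [7] for a survey of such relaxations). The resulting inequalities give those variables at most two distinct rates. For $n\ge4$, $m\ge3$ and $\varphi\ge24$, the construction above yields facets with at least three.
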